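# When Is a Test Set Optimal? Building and Validating Prediction Models for Binary Outcomes under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators of a model's risk in a target population require source observations that played no part in building the model. We ask how much this has to cost. A procedure receives an arbitrary learning algorithm, $n_1$ source observations with a binary outcome, and covariates on $n_0$ members of the target population. It returns a model and a confidence interval for that model's target risk. Its *price* is the expected length of the interval plus the model's expected excess risk over the algorithm trained on all source data.

We assume a bounded loss, an overlap condition on the estimated weights, a known bound $b$ on the integrated product of the nuisance errors, and a learning curve with no sudden drop just before $n_1$. Fix a confidence level of at least 90%. For the Brier score and other smooth losses, an average of $O(\log n_1)$ fits has price $O(\sqrt{\log n_1/n_1}+n_0^{-1/2}+b)$, with no stability condition on the algorithm. This is minimax up to the logarithm. For the absolute and misclassification losses, the minimax price is of order $n_1^{-1/3}+n_0^{-1/2}+b$, and a single test set attains it. At sufficiently high confidence, the cube-root term is unavoidable exactly when the Bayes risk of the loss has a kink. At confidence $1-n_1^{-2}$, it remains even with no shift and a known covariate distribution.

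## 1 Introduction

Prediction models are often built in one population and used in another. Under covariate shift, the two populations share the conditional distribution of the outcome but differ in their covariates [1]. The target risk of a model can then be estimated without target outcomes by importance weighting [2]. Morrison et al. [3] gave a doubly robust estimator whose bias is a product of two nuisance errors, and Qiu et al. [4] treated more general forms of dataset shift.

These estimators treat the model as fixed, so an investigator who also has to build it must divide the source data. Morrison et al. hold out a third of those data in their simulations and half in their lung cancer analysis. Splitting trades the quality of the model against the precision of its assessment [5], and it has been criticized as wasteful in clinical prediction research [6]. A test set of size $k$ gives an interval of length about $k^{-1/2}$. Removing it from the training data can raise the risk by about $k/n_1$, even for a regular learning curve. The sum is at least of order $n_1^{-1/3}$, whereas a fixed model can be assessed at rate $n_1^{-1/2}$.

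Several methods reuse data to reduce this cost. Cross-validation gives intervals for the average risk of the fold-specific models under stability conditions [7]. Fava [8] gives a limit theorem for averages over splits, and notes that the average risk bounds the risk of the averaged model. Progressive validation needs no stability, but has the precision of a test set of the same size [9]. The closest method is the cram estimator of Jia, Imai and Li [10], which evaluates each update of a learned policy on the observations not yet used. It assumes that successive fits are within $o(t^{-1-\delta})$ of each other in expected $L_1$ distance at step $t$. Lower bounds are known for black-box tests of an algorithm's average risk [11] and for cross-validation itself [12]. To our knowledge, earlier work neither determines the best trade-off over all procedures nor shows that it depends on the loss.

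In this paper we do both, for binary outcomes and bounded losses. We assume overlap, a known bound on the product of the nuisance errors, and a learning curve without a sudden final drop. For smooth losses such as the Brier score, any learner can be turned into a validated model at a price of $n_1^{-1/2}$, up to a logarithm and the usual terms due to the shift. For the absolute and misclassification losses, no procedure improves on the $n_1^{-1/3}$ rate of a well-chosen test set. Thus two losses that the theory for fixed models treats alike call for different validation designs.

Our estimator uses the telescoping idea of [10] on dyadic blocks, as in multilevel Monte Carlo [13]. Its analysis uses the reduction in risk from averaging models [14] and the duality between smoothness and convexity [15]. The new point is that, with suitable weights, the gain from averaging is a multiple of the very quantity that bounds the variance of the telescoping estimator. Instability therefore pays for the uncertainty it creates. Our cube-root lower bounds use an elimination learner [16] and a second-moment calculation for spiked matrices [17]. The lower bound for the nuisance term is of a known type [18].

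## 2 The price of validation

### 2.1 Setup and targets of inference

We observe an i.i.d. source sample $(X_i,Y_i)$, $i=1,\dots,n_1$, with $Y_i\in\{0,1\}$, and an independent i.i.d. sample of $n_0$ covariate vectors from the target population. Let $P$ and $Q$ be the source and target covariate distributions. We write $Pf$ and $Qf$ for integrals, holding any fitted function $f$ fixed, and $\mathbb Qf$ for the mean over the target sample. We use the identifiability conditions of [3]:

- **A1.** The function $\mu(x)=\Pr[Y=1\mid X=x]$ is the same in both populations.
- **A2.** $Q$ has a density $w$ with respect to $P$.

The target risk of a model $g$ under a loss $L$ is denoted by $\psi(g)$.

A *learner* is any measurable, possibly randomized, map from source observations to models. Its *learning curve* $R(m)$ is the expected target risk of the model it fits to $m$ observations. A *procedure* uses the learner and both samples to return a model $\widehat g$ and an interval $\widehat C$. It is *valid* if $\Pr[\psi(\widehat g)\in\widehat C]\ge1-\alpha$. We define

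$$
\mathrm{Price}=\big\{\mathrm E\,\psi(\widehat g)-R(n_1)\big\}+\mathrm E|\widehat C|,
$$

where $|\widehat C|$ is the length of the interval. When the interval covers, its upper limit is at most $\psi(\widehat g)+|\widehat C|$. The price therefore compares the performance that can be guaranteed with the performance of training on everything and validating nothing.

### 2.2 Loss functions

We index a prediction by $u$, the loss it incurs when $Y=1$ minus the loss it incurs when $Y=0$. We assume that

$$
L(y,u)=L_0(u)+yu\in[0,1],\qquad y\in\{0,1\},\quad u\in\mathcal U .
$$

Here $\mathcal U\subset[-1,1]$ is a compact interval of positive length, $L_0$ is continuous and convex, $L(0,\cdot)$ is strictly decreasing, and $L(1,\cdot)$ is strictly increasing. This is the usual normal form, obtained by allowing randomized predictions and discarding dominated ones (see [19]). The same formula defines $L(p,u)$ for real $p$, and $\psi(g)=Q[L(\mu,g)]$.

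Define the Bayes risk and its modulus of smoothness by

$$
H(p)=\min_{u\in\mathcal U}L(p,u),\qquad \omega(t)=\sup_{p\in\mathbb R}\{2H(p)-H(p+t)-H(p-t)\}.
$$

The function $H$ is concave and 1-Lipschitz, so $\omega(t)\le 2t$. It is differentiable outside $(0,1)$, with slope $\max\mathcal U$ for $p\le0$ and slope $\min\mathcal U$ for $p\ge1$.

We call the loss *smooth* if $H'$ exists and is Lipschitz, in which case $\omega(t)=O(t^2)$. The Brier loss $(y-a)^2$ is smooth, with $u=1-2a$ and $H(p)=p(1-p)$ on $[0,1]$. So is the rescaled logarithmic loss with predictions bounded away from 0 and 1.

We call the loss *kinked* if $H$ is not differentiable at some $p_*\in(0,1)$. The main examples are the *two-action losses*, for which $L_0$ is affine. They include the absolute loss $|y-a|$, the misclassification loss, and the cost-weighted misclassification loss that underlies net benefit.

## 3 Building and validating a model on the same data

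### 3.1 The model and the doubly robust estimator

Choose integers $k\ge1$ and $J\ge0$ with $2^{J+1}k\le n_1$. Set $k_j=2^{J-j}k$ for $0\le j\le J$, and $k_{J+1}=0$. Let $f_j$ be the learner's fit to the first $n_1-k_j$ source observations. Define

$$
g_0=f_0,\qquad g_j=\tfrac12(g_{j-1}+f_j),\qquad \widehat g=g_J .
$$

Thus $\widehat g=\sum_j\lambda_jf_j$, where $\lambda_0=2^{-J}$ and $\lambda_j=2^{j-J-1}$ for $j\ge1$. For the Brier loss, this is a weighted average of predicted probabilities.

Let $\Delta_0=g_0$ and $\Delta_j=g_j-g_{j-1}$, so that $|\Delta_j|\le1$. The update $\Delta_j$ does not depend on the block $I_j=\{n_1-k_j+1,\dots,n_1-k_{j+1}\}$, and we evaluate it there.

Let $\widehat\mu$ be an estimate of $\mu$ that uses at most the first half of the source sample. Let $\widehat w$ be an estimate of $w$ that uses at most those observations and the target sample. Our estimator of $\psi(\widehat g)$ is

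$$
\widehat\psi=\mathbb Q\big[L(\widehat\mu,\widehat g)\big]+\sum_{j=0}^J\frac1{|I_j|}\sum_{i\in I_j}\widehat w(X_i)\{Y_i-\widehat\mu(X_i)\}\Delta_j(X_i). \tag{1}
$$

For $J=0$, this is the doubly robust estimator of [3] with a test set of size $k$.

To define the interval, let

$$
\ell=\log\frac8\alpha,\qquad \eta=\omega\big(\sqrt{\ell/k}\big)+\frac\ell k,\qquad \rho=\frac{\ell}{4k\eta},\qquad V=\sum_{j=1}^J2^{j-J}\Delta_j^2 .
$$

The function $V$ measures the instability of the fits and can be evaluated without outcomes. With the constants $\kappa$ and $b$ introduced below, set

$$
\widehat C=\widehat\psi\pm\Big(\frac\rho2\,\mathbb QV+r_0\Big),\qquad r_0=16\kappa\eta+2\kappa\sqrt{\ell/k_0}+\sqrt{\ell/n_0}+b. \tag{2}
$$

### 3.2 Finite-sample properties

We use three conditions, in which $\kappa$ and $b$ are known:

- **B1.** (Overlap) Almost surely, $0\le\widehat\mu\le1$, $0\le\widehat w\le\kappa$, and $\widehat w^2\le\kappa w$.
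- **B2.** (Double robustness) Almost surely, $P|(\widehat w-w)(\widehat\mu-\mu)|\le b$.
- **B3.** (No sudden drop) $R(m)\le R(n_1)+\Lambda(n_1-m)/n_1$ for all $m\le n_1$.

Condition B1 holds, for example, if $\widehat w$ is truncated and $w$ is bounded away from zero. In B2, we can take $b=0$ if either nuisance function is known. Any bound on the product of the two $L_2(P)$ errors also serves as $b$.

Condition B3 restricts only the average risk, and successive fits may differ arbitrarily. Every convex learning curve satisfies it with $\Lambda=1$. A nonincreasing curve violates it for at most $N/\Lambda$ of the sample sizes $n_1\le N$. To see this, cover the violations greedily from the right by disjoint intervals $(m,n_1]$, on each of which $R$ falls by more than $\Lambda(n_1-m)/N$.

**Theorem 1.** *Suppose that A1, A2, B1 and B2 hold. For every learner and every loss as in Section 2.2:*

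1. *(Coverage)* $\Pr[\psi(\widehat g)\in\widehat C]\ge1-\alpha$.
2. *(Risk and length)* $\mathrm E\,\psi(\widehat g)+\mathrm E|\widehat C|\le\sum_{j=0}^J\lambda_jR(n_1-k_j)+2\eta+2r_0$.

*If B3 also holds, then*

$$
\mathrm{Price}\le\Lambda\Big(1+\frac J2\Big)\frac k{n_1}+(2+32\kappa)\eta+4\kappa\sqrt{\frac{\ell}{2^Jk}}+2\sqrt{\frac\ell{n_0}}+2b. \tag{3}
$$

For a smooth loss, $\eta$ is of order $\ell/k$. The term $k^{-1/2}$ of a test set is then replaced by $k^{-1}$. As a result, only about $\sqrt{n_1}$ observations need to be withheld from the last fit.

## 4 The minimax price

A *configuration* consists of a covariate space, two populations, a learner, and fixed functions $\widehat w$ and $\widehat\mu$, which together satisfy A1, A2 and B1–B3. A procedure may know everything about the configuration except the two populations. It may inspect the learner and may return any model. Let $\mathrm{Price}^*$ be the infimum of the worst-case price over procedures that are valid in every configuration. Write

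$$
r_{\rm shift}=\sqrt{\ell/n_0}+b .
$$

**Theorem 2.** *For each loss there are constants $\alpha_0>0$ and $\kappa_0$ with the following property. Suppose that $\alpha\le\alpha_0$, $\kappa\ge\kappa_0$, $\Lambda\ge1$, $b\le1$, $\ell\le n_0$, and $\ell/n_1$ is sufficiently small.*

1. *If the loss is kinked, then*
$$\mathrm{Price}^*\asymp(\ell/n_1)^{1/3}+r_{\rm shift}.$$
*A single test set ($J=0$) of size $k\asymp n_1^{2/3}\ell^{1/3}$ attains this rate.*

2. *If the loss is smooth, then*
$$\sqrt{\ell/n_1}+r_{\rm shift}\ \lesssim\ \mathrm{Price}^*\ \lesssim\ \sqrt{\ell\log n_1/n_1}+r_{\rm shift}.$$
*The procedure of Section 3 attains the upper bound with $O(\log n_1)$ fits.*

3. *If the loss is not kinked, then $\mathrm{Price}^*\le o\{(\ell/n_1)^{1/3}\}+2r_{\rm shift}$ as $\ell/n_1\to0$.*

*The implied constants depend only on the loss, $\kappa$ and $\Lambda$. For smooth losses and two-action losses, one can take $\alpha_0=1/10$.*

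Parts 1 and 3 show that the cube-root term is necessary if and only if the loss is kinked. In the lower bound, the learner finds a list of subgroups, a few of which have a truly higher outcome probability. The overall outcome probability lies at the kink, so acting on the false subgroups costs little. The learner gains about $n_1^{-1/3}$, yet the data cannot reliably show that its list contains any true subgroup.

That construction has $b=0$, but only because its two nuisance errors never occur at the same covariate value. The next result shows that, at high confidence, the barrier depends neither on nuisance error nor on a shortage of covariate data.

**Theorem 3.** *Suppose that the loss is kinked, $\kappa,\Lambda\ge1$, $\alpha\le n_1^{-2}$, and $\ell/n_1$ is sufficiently small. Consider only configurations in which $w=\widehat w=1$ and the covariates follow a specified, known Gaussian distribution of dimension $O(n_1^2)$. For every $n_0$, the minimax price over these configurations is at least $c(\ell/n_1)^{1/3}$, where $c>0$ depends only on the loss.*

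## 5 Discussion

Under our conditions, the best way to divide source data between building and assessing a model depends on the performance measure. For misclassification error, absolute error and net benefit, a test set is rate-optimal, and its size should grow like $n_1^{2/3}$. For the Brier score, averaging a few nested fits improves on that rate by a power of $n_1$.

The proof of Theorem 1 uses only that $0\le Y\le1$, with $\mu$ the conditional mean. Since $(y-a)^2=L(y,1-2a)+y^2-y$ for the Brier form of $L$, the theorem also covers the part of the mean squared error that depends on the model. The remaining part is the target mean of a fixed function, which is the setting of [3]. In addition, the coverage proof needs only two concentration bounds for the target sample. For a complex survey such as the one analyzed in [3], design-based bounds can replace them.

The results have limits. We control the sum of excess risk and interval length, so an interval can be long when the averaged model beats the learner by a matching amount. The bound $b$ must be supplied. The constants in (2) are conservative, and we have not studied the method numerically. We leave open whether the factor $\sqrt{\log n_1}$ is necessary, the exact rates for losses that are neither smooth nor kinked, and whether Theorem 3 holds at a fixed confidence level.

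## Appendix A  Proofs

### A.1 Proof of Theorem 1

**Lemma 1.** *If $u\pm\Delta\in\mathcal U$, then*
$$L_0(u)\le\tfrac12\{L_0(u+\Delta)+L_0(u-\Delta)\}-\rho\Delta^2+\eta .$$

*Proof.* Let $h=\sqrt{\ell/k}$. By concavity, $\omega$ is nondecreasing. For a positive integer $m$, a second difference with step $mh$ is a sum of $m^2$ second differences with step $h$, so $\omega(mh)\le m^2\omega(h)$. Hence
$$\omega(|t|)\le(1+|t|/h)^2\eta\le2\eta(1+t^2/h^2).$$

For all real $p$ and $t$, the definition of $H$ gives $L_0(u\pm\Delta)\ge H(p\mp t)-(p\mp t)(u\pm\Delta)$. Averaging the two inequalities gives
$$
\tfrac12\{L_0(u+\Delta)+L_0(u-\Delta)\}\ge H(p)-pu+t\Delta-\eta(1+t^2/h^2).
$$
By convex duality, $\sup_p\{H(p)-pu\}=L_0(u)$. Now take $t=h^2\Delta/(2\eta)$ and use $\rho=h^2/(4\eta)$. ∎

**Risk and length.** Apply Lemma 1 at each $x$ with $u=g_j(x)$ and $\Delta=\Delta_j(x)$. The remaining part of the loss is linear in $u$, so for $j\ge1$,
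$$
\psi(g_j)\le\tfrac12\psi(g_{j-1})+\tfrac12\psi(f_j)-\rho\,Q\Delta_j^2+\eta .
$$
Iterating gives
$$
\psi(\widehat g)\le\sum_j\lambda_j\psi(f_j)-\rho\,QV+2\eta .
$$
The function $V$ is independent of the target sample, so $\mathrm E|\widehat C|=\rho\,\mathrm E\,QV+2r_0$. The terms in $QV$ cancel, which proves part 2. Inequality (3) follows from B3 and $\sum_j\lambda_jk_j=(1+J/2)k$.

**Coverage.** For $i\in I_j$, define
$$
D_i=\frac1{|I_j|}\Big[\widehat w(X_i)\{Y_i-\widehat\mu(X_i)\}\Delta_j(X_i)-P\{\widehat w(\mu-\widehat\mu)\Delta_j\}\Big].
$$
Since $\sum_j\Delta_j=\widehat g$ and $Qf=P(wf)$,
$$
\widehat\psi-\psi(\widehat g)=\underbrace{(\mathbb Q-Q)L(\widehat\mu,\widehat g)}_{T_1}+\underbrace{\sum_{i\in I_0}D_i}_{T_2}+\underbrace{\sum_{j\ge1}\sum_{i\in I_j}D_i}_{T_3}+\underbrace{P\{(\widehat w-w)(\mu-\widehat\mu)\widehat g\}}_{T_4}.
$$
By B2, $|T_4|\le b$. Each of the next four bounds fails with probability at most $2e^{-\ell}=\alpha/4$.

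Condition on the source data and the fitted functions $\widehat\mu,f_0,\dots,f_J$. Then $L(\widehat\mu,\widehat g)\in[0,1]$ and $V\in[0,2]$ are fixed functions. Hoeffding's inequality gives the first two bounds:
$$
|T_1|\le\sqrt{\ell/(2n_0)},\qquad|(\mathbb Q-Q)V|\le\sqrt{2\ell/n_0}.
$$

Let $\mathcal F_i$ be generated by the target sample, all random seeds, and the first $i$ source observations. For $i\in I_j$, the functions $\widehat w$, $\widehat\mu$ and $\Delta_j$ are $\mathcal F_{n_1-k_j}$-measurable. Thus the $D_i$ are martingale differences. Given $\mathcal F_{n_1-k_0}$, the term $T_2$ is a centered mean of at least $k_0/2$ independent variables in $[-\kappa,\kappa]$. The third bound is therefore $|T_2|\le2\kappa\sqrt{\ell/k_0}$.

For $T_3$, note that $|I_j|\ge\max(k,k_j/2)$. By B1, $|D_i|\le2\kappa/k$ and
$$
\Sigma:=\sum_{j\ge1}\sum_{i\in I_j}\mathrm E[D_i^2\mid\mathcal F_{i-1}]\le\sum_{j\ge1}\frac{2\kappa}{k_j}Q\Delta_j^2=\frac{2\kappa}kQV .
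$$
Let $\theta=\rho k/(4\kappa)$. Since $\rho\le1/4$, we have $\theta|D_i|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives $\mathrm E\exp(\pm\theta T_3-\theta^2\Sigma)\le1$. Markov's inequality gives the fourth bound:
$$
|T_3|\le\theta\Sigma+\ell/\theta\le\tfrac\rho2QV+16\kappa\eta .
$$

Finally, $\sqrt{\ell/(2n_0)}+(\rho/2)\sqrt{2\ell/n_0}\le\sqrt{\ell/n_0}$. Adding the bounds shows that $|\widehat\psi-\psi(\widehat g)|\le(\rho/2)\mathbb QV+r_0$ with probability at least $1-\alpha$. ∎

### A.2 Upper bounds in Theorem 2

All three follow from (3).

For part 1, take $J=0$ and $k=\lceil n_1^{2/3}\ell^{1/3}\rceil$, and use $\omega(t)\le2t$.

For part 2, take $k=\lceil\sqrt{n_1\ell/\log n_1}\rceil$ and the largest admissible $J$. Then $J\le\log_2n_1$, $2^Jk>n_1/4$, and $\eta\lesssim\ell/k$.

For part 3, $H'$ is continuous and is constant on each side of $[0,1]$. It is therefore uniformly continuous, and $\omega(t)=o(t)$. Write $x=(\ell/n_1)^{1/3}$, fix $J$, and take $k=\lceil2^{-J/3}n_1x\rceil$. As $x\to0$, this choice is admissible and $\eta=o(x)$. The first three terms of (3) sum to at most
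$$\{\Lambda(1+J/2)+4\kappa\}2^{-J/3}x+o(x).$$
The coefficient of $x$ is arbitrarily small for large $J$. ∎

### A.3 Lower bounds in Theorem 2

**Lemma 2.** *Let $\alpha\le1/10$, and fix a valid procedure, a learner, $\widehat w$ and $\widehat\mu$. Let $\mathbb P_1$ be the marginal law of the data under a prior on configurations, and let $\mathbb P_0$ be another law. Suppose that, for some $H_0$ and some $\gamma,\gamma_1\ge0$:*

1. $\mathbb P_0[\sup\widehat C<H_0]\le\alpha$;
2. $\mathrm E_0(d\mathbb P_1/d\mathbb P_0)^2\le e^{\ell/4}$;
3. *every configuration in the support of the prior has $\inf_g\psi(g)\ge H_0-\gamma$ and $R(n_1)\le H_0-\gamma_1$.*

*Then the worst-case price is at least $\gamma_1-(\alpha+\alpha^{1/4})\gamma$, which is at least $\gamma_1-\frac23\gamma$.*

*Proof.* Since $e^{\ell/4}\le\alpha^{-1/2}$, the Cauchy–Schwarz inequality gives $\mathbb P_1[\sup\widehat C<H_0]\le\alpha^{1/4}$. Under the prior, outside an event of probability at most $\alpha+\alpha^{1/4}$, the interval covers and $\psi(\widehat g)+|\widehat C|\ge\sup\widehat C\ge H_0$. On that event, the same sum is at least $H_0-\gamma$. Take expectations and subtract $R(n_1)$. ∎

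The first condition is automatic when $\mathbb P_0$ comes from a configuration in which every model has risk at least $H_0$. We call the left side of the second condition the *second moment*.

**Terms common to all losses.** The function $H$ is not affine on $[0,1]$, so there is $p\in(0,1)$ at which $H'(p)$ exists and is nonzero. Below, $\epsilon$ has the sign opposite to $H'(p)$, and $c>0$ is a small constant depending on the loss. In all three constructions, $\widehat w=1$ and the learner ignores its data. Hence B1 holds for $\kappa\ge2$, and B3 holds.

*(a) Source sample.* Let $X$ be constant, $w=1$ and $\widehat\mu=p$. Compare $\mu=p$ with $\mu=p+\epsilon$, where $|\epsilon|=c\sqrt{\ell/n_1}$. The learner returns an optimal prediction for $p+\epsilon$. The second moment is $[1+\epsilon^2/\{p(1-p)\}]^{n_1}\le e^{\ell/4}$. By concavity, $\gamma=\gamma_1=H(p)-H(p+\epsilon)\ge|\epsilon H'(p)|$.

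*(b) Target sample.* Let $P$ be uniform on $\{-1,1\}$. Take $\widehat\mu=\mu$, with $H(\mu(1))<H(\mu(-1))$, and let the learner return an optimal model. Compare $w=1$ with $w(x)=1+\delta x$, where $\delta=\frac12\sqrt{\ell/n_0}$. The second moment is $(1+\delta^2)^{n_0}\le e^{\ell/4}$, and $\gamma=\gamma_1\asymp\delta$.

*(c) Nuisance error.* Let $X=(\xi_1,\dots,\xi_M)$ consist of independent uniform signs under $P$. Take $\widehat\mu=p$, and let the learner return the constant $H'(p)$. Compare $(w,\mu)=(1,p)$ with
$$(w,\mu)=(1+\xi_j/2,\ p+\epsilon\xi_j),\qquad|\epsilon|=cb,$$
where $j$ is uniform on $\{1,\dots,M\}$. Condition B2 holds. The likelihood ratios for distinct $j$ are uncorrelated, so the second moment tends to 1 as $M\to\infty$. Here $\gamma_1=|\epsilon H'(p)|/2$, and for small $c$,
$$\gamma=H(p)-\tfrac34H(p+\epsilon)-\tfrac14H(p-\epsilon)=\gamma_1+o(|\epsilon|)\le\tfrac65\gamma_1 .$$

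Applying Lemma 2 to each construction gives $\mathrm{Price}^*\gtrsim\sqrt{\ell/n_1}+r_{\rm shift}$ for every loss and every $\alpha\le1/10$.

**The cube-root term.** At a kink $p_*$, the minimizers of $L(p_*,\cdot)$ form an interval $[u_-,u_+]$ with $u_-<u_+$. Every model satisfies
$$
\psi(g)\ge H(p_*)+Q\{(\mu-p_*)g\}, \tag{4}
$$
with equality if $g$ takes values in $[u_-,u_+]$.

*Step 1: the populations.* Set
$$
q=\tfrac18(\ell/n_1)^{1/3},\qquad N=\lceil5n_1q^2\rceil,\qquad p=\frac{p_*-q}{1-q},\qquad Z=1-q(1-p).
$$
When $\ell/n_1$ is small, $q\le p_*/2$ and $n_1q^2\ge1$.

Under $Q$, let $X=(S,\xi_1,\xi_2,\dots)$ have independent coordinates. The stratum $S$ is uniform on $\{1,\dots,N\}$, and each $\xi_j$ is Bernoulli$(q)$. For a vector of indices $\mathbf j=(j_1,\dots,j_N)$, let $G=\{\xi_{j_S}=1\}$.

To define the source population, draw $X\sim Q$ and an independent $Y\sim\text{Bernoulli}(p)$. Then condition on the complement of $\{X\in G,Y=0\}$, which has probability $Z$. This gives
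$$
(\mu,w)=(1,Z/p)\ \text{ on }G,\qquad(\mu,w)=(p,Z)\ \text{ off }G .
$$
Take $\widehat\mu=p$ and $\widehat w=Z/p$. Then B2 holds with $b=0$, and B1 holds for $\kappa\ge4/p_*^2$. Also $\mu-p_*=(1-p)(1_G-q)$. By (4), every model has risk at least $H(p_*)-\gamma$, where
$$\gamma=|\mathcal U|(1-p)q(1-q).$$

*Step 2: the second moment.* In the source, $Y=0$ has probability $\varpi=(1-p)(1-q)/Z$. Under $\mathbb P_0$, let all covariates have law $Q$, and let the source outcomes be independent Bernoulli$(1-\varpi)$ variables, independent of the covariates.

The target sample has the same law under every hypothesis. One source observation has likelihood ratio $Y+(1-Y)1_{G^c}(X)/(1-q)$. If $\mathbf j$ and $\mathbf j'$ agree in $r$ strata, the product of their ratios has mean
$$
1+\frac{\varpi q\,r}{N(1-q)}. \tag{5}
$$
Let $a=n_1\varpi q/\{N(1-q)\}$ and $M=\lceil4Ne^a/\ell\rceil$. Give $\mathbf j$ the uniform prior on $\{1,\dots,M\}^N$. For two independent draws, $r$ is Binomial$(N,1/M)$. The second moment is therefore at most
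$$\mathrm E\,e^{ar}\le\exp(Ne^a/M)\le e^{\ell/4}.$$

*Step 3: the learner.* Let $m_0=n_1-\lceil2n_1q\rceil$. With fewer than $m_0$ observations, the learner returns the constant $u_+$, whose risk is $H(p_*)$. Otherwise it uses the first $m_0$ observations. An index $j\le M$ *survives* in stratum $s$ if none of them has $S=s$, $\xi_j=1$ and $Y=0$. The model predicts $u_-$ if $\xi_j=1$ for some survivor $j$ in stratum $S$, and predicts $u_+$ otherwise.

Under the prior, $j_s$ always survives in stratum $s$. Let $F$ be the set of covariate values at which $\xi_j=1$ for some survivor $j\ne j_S$. Given the training data, $F$ and $G$ are independent under $Q$. By (4), the risk of the fitted model is
$$
H(p_*)-\gamma_0\{1-Q(F)\},\qquad\gamma_0=(u_+-u_-)(1-p)q(1-q).
$$
Each observation eliminates a given false index in a given stratum with probability $\varpi q/N$. Using $n_1/(1-q)-m_0\le5n_1q$ and $N\le6n_1q^2$, we obtain
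$$
\mathrm E\,Q(F)\le q(M-1)e^{-m_0\varpi q/N}\le\frac{4qN}\ell\,e^{5n_1q^2/N}\le\frac{24e\,n_1q^3}\ell<\frac16 .
$$
Thus we may take $\gamma_1=5\gamma_0/6$. Condition B3 holds because $R$ is constant from $m_0$ onward and $\gamma_0\le2q\le(n_1-m_0)/n_1$.

*Step 4: the first condition of Lemma 2.* Consider the configurations $\mathbf j=(j,\dots,j)$ with $M<j\le M+M'$, and write $\mathbb P^j$ for their data laws. In each, the learner's model does not depend on $\xi_j$. Its risk is therefore $H(p_*)$, and B3 holds.

Fix $\tau>0$ and let $E=\{\sup\widehat C<H(p_*)-\tau\}$. Validity and (4) give
$$
\mathbb P^j(E)\le\alpha+\mathbb P^j\big[\,|Q\{(\xi_j-q)\widehat g\}|>\tau\big].
$$
Average this inequality over $j$. The likelihood ratios $d\mathbb P^j/d\mathbb P_0$ are bounded by $K=(1-q)^{-n_1}$, and by (5) they are uncorrelated. So the left side tends to $\mathbb P_0(E)$ as $M'\to\infty$.

By Bessel's inequality, $\sum_j[Q\{(\xi_j-q)\widehat g\}]^2\le1$. The average of the last term is therefore at most $K/(M'\tau^2)$. Letting $M'\to\infty$ and then $\tau\to0$ gives $\mathbb P_0[\sup\widehat C<H(p_*)]\le\alpha$.

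*Conclusion.* By Lemma 2,
$$
\mathrm{Price}^*\ge\gamma_0\Big\{\frac56-(\alpha+\alpha^{1/4})\frac{|\mathcal U|}{u_+-u_-}\Big\}.
$$
The term in braces is at least $1/6$ for $\alpha\le\alpha_0$, with $\alpha_0$ depending only on the loss. For a two-action loss, $\mathcal U=[u_-,u_+]$ and $\alpha_0=1/10$ suffices. Since $\gamma_0\asymp(\ell/n_1)^{1/3}$, the proof is complete. ∎

### A.4 Proof of Theorem 3

Write $n=n_1$ and $\varepsilon=(\ell/n)^{1/3}$. Limits are taken as $\varepsilon\to0$. Then $n\to\infty$, and $\ell\ge2\log n\to\infty$. Let $p_*$ and $u_\pm$ be as in (4), and set
$$
\sigma^2=p_*(1-p_*),\qquad\nu=2\sigma^2/\pi,\qquad d=\lceil2\nu n/(1-\varepsilon)\rceil .
$$
Then $d\asymp n$, and eventually $d\le n$.

**The populations.** Let $X=(B+B^\top)/2$, where $B$ is a $d\times d$ matrix of independent standard normal variables. For a unit vector $\beta$, let $s_\beta(x)=\operatorname{sign}(\beta^\top x\beta)$. The variables $\beta^\top X\beta$ and $\beta'^\top X\beta'$ are standard normal with correlation $\langle\beta,\beta'\rangle^2$. Hence
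$$
\mathrm E\,s_\beta(X)s_{\beta'}(X)=\tfrac2\pi\arcsin\big(\langle\beta,\beta'\rangle^2\big). \tag{6}
$$

Take $w=\widehat w=1$ and $\widehat\mu=p_*$. Under $\mathbb P_0$, let $\mu=p_*$, so that every model has risk at least $H(p_*)$. Under the alternative, let $\mu=p_*+\sigma^2s_\beta$. The prior is
$$\beta=av_1+\sqrt{1-a^2}\,\beta_\perp,\qquad a=a_0\varepsilon .$$
Here $v_1$ is a fixed unit vector, $\beta_\perp$ is uniform on the unit sphere orthogonal to $v_1$, and $a_0\le1$ is a constant chosen below.

**The second moment.** One observation has likelihood ratio $1+(Y-p_*)s_\beta(X)$. Let $\varrho$ be the inner product of two independent draws from the prior. By (6) and the bound $\arcsin x\le x+0.58x^3$ on $[0,1]$, the second moment satisfies
$$
\mathrm E\{1+\nu\arcsin(\varrho^2)\}^n\le\mathrm E\exp\big\{\tfrac d2(1-\varepsilon)(\varrho^2+0.58\varrho^6)\big\}.
$$
We have $\varrho=a^2+(1-a^2)z$, where $z\in[-1,1]$ has density at most
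$$
\sqrt d\,(1-z^2)^{(d-4)/2}\le\sqrt d\,\exp\big\{4-\tfrac d2(z^2+0.8z^6)\big\}.
$$
In what follows, $C$ denotes an absolute constant. Since $|\varrho|\le|z|+a^2$,
$$
\varrho^2\le(1+\varepsilon/2)z^2+3a^4/\varepsilon,\qquad0.58\varrho^6\le0.8z^6+Ca^{12}.
$$
The second moment is therefore at most
$$
\sqrt d\,e^{4+Cda^4/\varepsilon}\int e^{-d\varepsilon z^2/4}\,dz\le C\varepsilon^{-1/2}e^{Ca_0^4\ell}.
$$
Choose $a_0$ so that $Ca_0^4\le1/8$. Eventually $C\varepsilon^{-1/2}\le Cn^{1/6}\le n^{1/4}\le e^{\ell/8}$. So the second moment is at most $e^{\ell/4}$.

**The learner.** Let $m_0=n-\lceil n\varepsilon\rceil$. With fewer than $m_0$ observations, the learner returns $u_+$. Otherwise it sets $\widetilde Y_i=Y_i-p_*$ and computes
$$
W=\sqrt{2/d}\ \sum_{i\le m_0}\widetilde Y_iX_i\Big/\Big(\sum_{i\le m_0}\widetilde Y_i^2\Big)^{1/2}.
$$
It then runs the Lanczos iteration $v_{t+1}=\Pi_tWv_t/\|\Pi_tWv_t\|$, where $\Pi_t$ projects onto the orthogonal complement of $v_1,\dots,v_t$. Let $t_*=\lfloor c_1/\varepsilon\rfloor$, with $c_1\le1$ chosen below, and let
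$$\widehat\beta=t_*^{-1/2}\sum_{t\le t_*}v_t .$$
The model predicts $u_-$ if $s_{\widehat\beta}(x)=1$, and $u_+$ otherwise. Under $\mathbb P_0$ its risk is $H(p_*)$. By (4) and (6), its risk under the alternative is
$$
H(p_*)-\tfrac12(u_+-u_-)\,\nu\arcsin\big(\langle\widehat\beta,\beta\rangle^2\big). \tag{7}
$$
We show that $\langle\widehat\beta,\beta\rangle^2\gtrsim\varepsilon$ with probability tending to one.

**Reduction to a Gaussian matrix.** Fix $\beta$ and write $X_i=\tau_i\beta\beta^\top+X_i^\perp$, where $\tau_i=\beta^\top X_i\beta$. The Gaussian matrix $X_i^\perp$ is independent of $(\tau_i,Y_i)$. Hence
$$
W=\sqrt{2/d}\,(T\beta\beta^\top+X^\perp),\qquad T=\sum_{i\le m_0}\widetilde Y_i\tau_i\Big/\Big(\sum_{i\le m_0}\widetilde Y_i^2\Big)^{1/2},
$$
where $X^\perp$ has the law of $X_1^\perp$ and is independent of $T$. Since $\mathrm E\,\widetilde Y_i\tau_i=\sigma^2\sqrt{2/\pi}$ and $\mathrm E\,\widetilde Y_i^2=\sigma^2$, we have $T=\sqrt{m_0\nu}+O_P(1)$.

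Given the outcomes, the $\tau_i$ are independent with densities bounded by $\sigma^{-2}$. We use the following result from [20]: if independent variables have densities bounded by $K$, then any linear combination whose coefficients have unit Euclidean norm has density bounded by $\sqrt2K$. Thus $T-\sqrt{m_0\nu}$ is tight and has a uniformly bounded density.

It follows that the law of $(T,X^\perp)$ is contiguous to the law obtained by making $T$ a $N(\sqrt{m_0\nu},1)$ variable. It suffices to prove the claim under the latter law. There,
$$
W=\theta\beta\beta^\top+\Gamma,\qquad\theta=\sqrt{2m_0\nu/d}=1-O(\varepsilon),\qquad\theta\le1,
$$
where $\Gamma$ has the law of $\sqrt{2/d}\,X$.

**The iteration.** Define
$$\xi_t=\Pi_t\Gamma v_t,\qquad\zeta_t=\langle\xi_t,\beta\rangle,\qquad a_t=\langle v_t,\beta\rangle\quad(t\ge1).$$
Given $\xi_1,\dots,\xi_{t-1}$, the vector $\xi_t$ is $N(0,\Pi_t/d)$. This follows by induction from rotation invariance: the block $\Pi_t\Gamma\Pi_t$ is conditionally independent of $\xi_t$, and is again a Gaussian matrix of the same form on the range of $\Pi_t$. We have $a_1=a$ and
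$$
a_{t+1}=\frac{\theta a_t\big(1-\sum_{i\le t}a_i^2\big)+\zeta_t}{\|\theta a_t\Pi_t\beta+\xi_t\|}. \tag{8}
$$

Consider the event on which, for all $t\le t_*$,
$$
|\zeta_1+\dots+\zeta_t|\le a/4\qquad\text{and}\qquad\big|\|\xi_t\|-1\big|\le\varepsilon .
$$
By Doob's inequality, the first requirement fails with probability at most $16t_*/(da^2)$. Eventually $t_*^2\le d$, so $\mathrm E(\|\xi_t\|^2-1)^2\le3/d$. The second requirement therefore fails with probability at most $3t_*/(d\varepsilon^2)$. Both bounds are $O(1/\ell)$.

On this event, suppose that $|a_i-a|\le a/2$ for all $1\le i\le t$, where $t<t_*$. Then $\sum_{i\le t}a_i^2\le3\varepsilon$, $|\zeta_t|\le a/2$, and the denominator of (8) is $1+O(\varepsilon)$. Hence
$$|a_{t+1}-a_t-\zeta_t|\le C_1\varepsilon a$$
for a constant $C_1\ge1$ that does not depend on $c_1$. The same holds at all earlier steps. Summing gives $|a_{t+1}-a|\le a/4+C_1c_1a$, and the choice $c_1=1/(4C_1)$ closes the induction. Therefore $\langle\widehat\beta,\beta\rangle^2\ge t_*a^2/4\gtrsim\varepsilon$.

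**Conclusion.** By (7), the learner's expected risk is $H(p_*)-\gamma'$ with $\gamma'\gtrsim\varepsilon$. By rotation invariance about $v_1$, the number $\gamma'$ is the same for every $\beta$ in the support of the prior.

Modify the learner so that it uses this model with probability $\min(1,\varepsilon/\gamma')$, and returns $u_+$ otherwise. Its gain is then $\gamma_1=\min(\gamma',\varepsilon)\le(n-m_0)/n$, so B3 holds. Lemma 2 with $\gamma=1$ shows that the worst-case price is at least $\gamma_1-2n^{-1/2}\gtrsim\varepsilon$. ∎
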